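# Exact and Uniform Universality of Contractive Graph Neural Networks with Optimal State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph neural network (GNN) in its original form computes the node states as the fixed point of a contraction. Scarselli et al. proved that such networks approximate, in probability, every measurable function that preserves the unfolding equivalence. We remove both the error and the exceptional set from this theorem, and we determine the cost of doing so. On a domain whose labels have $D$ degrees of freedom, a contractive transition made of $2D+1$ logistic neurons with generic weights represents every such function exactly, on every graph. Only the output function depends on the target. In particular, continuous targets on compact domains are approximated uniformly. For exact representation with probability one, $D+1$ neurons suffice. Both numbers are optimal, even for a single scalar target and a transition designed for it. For targets that assign one value to the whole graph, training the transition halves the requirement: uniform approximation of a scalar target is possible with $D+3$ state components, and is in general impossible with $D$.

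**Keywords**

Graph neural networks, uniform approximation, contraction maps, state dimension, unfolding equivalence.

## I. Introduction

Molecules, road networks and physical meshes are graphs whose nodes and edges carry real measurements. A model for such data is often queried far from its training distribution, for instance when a molecule is optimized against the model's prediction. In that situation one needs a guarantee for every input.

The graph neural network model [1] attaches a state in $\mathbb R^s$ to each node and iterates a contractive local update until it reaches its fixed point. Graph echo state networks [2] and implicit GNNs [3] use the same scheme. Its basic approximation theorem is due to Scarselli, Gori, Tsoi, Hagenbuchner and Monfardini [4]: with $s=1$, any measurable function that does not distinguish nodes with equal unfolding trees can be approximated in probability. The construction quantizes the labels and gives up on a set of small probability. Its transition function changes with the target, the distribution and the accuracy, and there is no bound on the number of its neurons.

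Most later work concerns networks with finitely many layers, whose separating power is that of the Weisfeiler–Leman test [5], [6]. For these, D'Inverno et al. [7] prove approximation in probability with a bound on the depth. Azizian and Lelarge [8] prove uniform approximation without a bound on the size. The closest results to our upper bounds are those of Amir et al. [9], who show that $2D+1$ generic analytic neurons encode multisets with $D$ degrees of freedom, and that one feature per layer suffices for graphs with countable labels. Related results appear in [10], [11].

These theorems do not settle the question for the contractive model. States that differ after every finite number of iterations may have the same limit, and storing all the layers in the state multiplies its dimension by the depth. The recent universality theorems for recurrent GNNs in [12], [13] do not impose contractivity. Lower bounds on the width are known at finite precision [14] and for feedforward pooling of sets [15], [16].

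We ask whether a contractive GNN can be correct on all graphs of a domain, and how large its state must then be. If the labels have $D$ degrees of freedom, the worst-case answer is exactly $2D+1$. It is attained by an untrained transition with one neuron per state component, whatever the sizes of the graphs. The answer for almost sure correctness is exactly $D+1$. For graph-focused targets, a trained transition achieves uniform approximation with about $D$ components, although no continuous state of that size can in general identify the graph.

Section II fixes the notation and the model. Section III states the results, and Section IV describes the two problems behind the lower bounds. The proofs are collected in Section V, and Section VI concludes.

## II. Graph neural networks

### A. Notation

Graphs are finite and undirected. A node $n$ has a label $l_n\in\mathbb R^{l_N}$ and a set of neighbors $\mathrm{ne}[n]$. An edge $(n,u)$ has a label $l_{(n,u)}\in\mathbb R^{l_E}$. In a *positional* graph, the neighbors $u$ of each node $n$ also have distinct integer positions $\nu_n(u)$. We treat both kinds of graph together by writing
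$$d_{nu}=(l_n,\,l_{(n,u)},\,l_u),$$
with $\nu_n(u)$ appended in the positional case.

A *pattern* is a pair $(G,n)$, where $n$ is a node of $G$. Its *structure* is what remains when the labels are erased. The patterns with a given structure form a Euclidean space, and the set of all patterns is the countable disjoint union of these spaces. A *domain* $\mathcal D$ is a Borel subset of this union. A compact domain therefore involves finitely many structures.

The *unfolding tree* $T_n^1$ is a single node labeled $l_n$. The tree $T_n^{k+1}$ has a root labeled $l_n$, joined for each $u\in\mathrm{ne}[n]$ to a copy of $T_u^k$ by an edge labeled $d_{nu}$. Two nodes, possibly of different graphs, are *unfolding equivalent*, written $n\sim n'$, if $T_n^k=T_{n'}^k$ for all $k$. Following [4], $\mathcal F(\mathcal D)$ denotes the class of functions $\tau:\mathcal D\to\mathbb R^m$ that take equal values on equivalent patterns.

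### B. The model

Given states $x_u\in\mathbb R^s$, the *view* of a node $n$ is
$$v_n=\big(l_n,\ \{\!\{(d_{nu},x_u):u\in\mathrm{ne}[n]\}\!\}\big),$$
where double braces denote a multiset. A GNN consists of a transition function $f$ and an output function $g$:
$$x_n=f(v_n),\qquad \varphi(G,n)=g(x_n,l_n).\tag{1}$$
Continuity and differentiability of $f$ are understood separately for each number of neighbors. An important special case is the *additive form*
$$x_n=\sum_{u\in\mathrm{ne}[n]}h(d_{nu},x_u).\tag{2}$$

Stacking the state equations gives $x=F(x,l)$. On every graph of the domain, $F$ must be a contraction in $x$ with a constant $\mu<1$. Its unique fixed point is the *stable state*, and we call $(x_n,l_n)$ the *code* of the pattern. Our constructions contract in the maximum norm. Our lower bounds allow any norm that depends only on the structure.

If $f$ is continuous, the stable state is continuous in the labels, because
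$$\|x(l)-x(l')\|\le\frac{\|F(x(l),l)-F(x(l),l')\|}{1-\mu}.$$
If $f$ is $C^1$ or analytic, then so is the stable state. This follows from the implicit function theorem, since $I-\partial F/\partial x$ is invertible.

## III. Exact and uniform capabilities of GNNs

Theorems 2 and 3 of [4] provide, for each measurable $\tau\in\mathcal F(\mathcal D)$, each probability $P$, each $\varepsilon>0$ and each $\lambda\in(0,1)$, a GNN with $s=1$ such that
$$P(\|\tau-\varphi\|\ge\varepsilon)\le1-\lambda .$$
The cost of removing the two tolerances depends on the following quantity.

**Definition 1:** DIMENSION OF A DOMAIN

A *$D$-patch* is a family of patterns with a fixed structure whose label vector is a Lipschitz function of a parameter in $[0,1]^D$. A domain has *dimension at most $D$* if countably many $D$-patches cover it. ■

The graphs with at most $M$ nodes and arbitrary labels have dimension at most $Ml_N+\binom M2l_E$. The graphs of all sizes over a countable label set have dimension $0$.

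**Definition 2:** LOGISTIC TRANSITION

Let $\sigma(t)=1/(1+e^{-t})$, let $0<\mu<1$, and let $\Delta\ge1$ bound the number of neighbors. The *logistic transition* with weights $W=(a_i,b_i)_{i=1}^s$ is
$$x_{n,i}=\frac{\mu}{\Delta}\sum_{u\in\mathrm{ne}[n]}\sigma\big(x_{u,i}+a_i\cdot d_{nu}+b_i\big),\qquad 1\le i\le s.\tag{3}$$
■

This transition has the additive form (2) and uses $s$ neurons. Since $0<\sigma<1$ and $0<\sigma'\le1/4$, it is a contraction with constant $\mu$ for every $W$, and its stable states lie in $[0,\mu]^s$.

**Theorem 1:** EXACT REPRESENTATION

Let $\mathcal D$ be a domain of dimension at most $D$ whose nodes have at most $\Delta$ neighbors. Consider the transition (3).

(a) If $s\ge2D+1$, the following holds for Lebesgue almost every $W$. Two patterns of $\mathcal D$ have the same code if and only if they are unfolding equivalent. Every $\tau\in\mathcal F(\mathcal D)$, of any output dimension, satisfies
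$$\tau(G,n)=g(x_n,l_n)\qquad\text{for all }(G,n)\in\mathcal D$$
for some function $g$. One can take $g$ Borel if $\tau$ is Borel, and continuous if $\tau$ is continuous and $\mathcal D$ is compact.

(b) If $s\ge D+1$ and $P$ is a Borel probability on $\mathcal D$, then for almost every $W$ the conclusions of (a) hold on a subdomain of probability one. This subdomain does not depend on $\tau$. ■

**Corollary 1:** UNIFORM CONNECTIONIST APPROXIMATION

Let $\mathcal D$ be compact and of dimension at most $D$. Draw the weights of a logistic transition with $s=2D+1$ from any distribution with a density. With probability one, for every continuous $\tau\in\mathcal F(\mathcal D)$ and every $\varepsilon>0$, there is an output network with one hidden layer such that $\sup_{\mathcal D}\|\tau-\varphi\|<\varepsilon$. ■

*Remark 1:* The bound on the number of neighbors can be dropped if the factor $\mu/\Delta$ in (3) is replaced by $\mu/(1+|\mathrm{ne}[n]|)$. The transition is then of the form (1). The proof covers this variant. ■

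The case $D=0$ contains the interpolation statement on finitely many integer-labeled graphs to which [4] reduces its theorems. For $D\ge1$, neither state dimension in Theorem 1 can be lowered.

**Theorem 2:** OPTIMALITY OF THE STATE DIMENSION

Let $D\ge1$. For each of the following statements there are a compact domain $\mathcal D$ of dimension at most $D$, consisting of trees with scalar node labels, and a continuous $\tau\in\mathcal F(\mathcal D)$ with values in $[-1,1]$, for which the statement holds.

(a) Every GNN with $s\le2D$, continuous $f$ and arbitrary $g$ has error at least $1$ on some pattern.

(b) For a suitable probability $P$, no GNN with $s\le D$, continuously differentiable $f$ and arbitrary $g$ satisfies $\varphi=\tau$ almost surely.

The trees may be taken positional or non-positional. ■

In (a), a GNN with $2D$ state components does no better in the uniform norm than the constant $0$, while one more component permits error zero.

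The target in (a) asks different questions at different nodes. Many applications ask only one question about each graph.

**Definition 3:** GRAPH-FOCUSED FUNCTIONS

Suppose that the graphs of $\mathcal D$ are connected, and that $\mathcal D$ contains $(G,n)$ for every node $n$ of each of its graphs. A function $\tau\in\mathcal F(\mathcal D)$ is *graph-focused* if $\tau(G,n)$ does not depend on $n$. We then write $\tau(G)$. ■

**Theorem 3:** UNIFORM APPROXIMATION OF GRAPH-FOCUSED FUNCTIONS

Let $\mathcal D$ be compact and of dimension at most $D$, and let $\tau:\mathcal D\to\mathbb R^m$ be continuous and graph-focused. For all $\varepsilon>0$ and $0<\mu<1$, there is a GNN (1) with smooth $f$ and $g$, contraction constant $\mu$ and state dimension
$$s=D+m+2$$
such that $\|\tau(G)-\varphi(G,n)\|<\varepsilon$ on all of $\mathcal D$. ■

**Theorem 4:** LOWER BOUNDS FOR GRAPH-FOCUSED FUNCTIONS

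Let $D\ge1$. Each of the following holds on some compact domain of dimension at most $D$, positional or not.

(a) There is a continuous graph-focused $\tau$ with values $\pm1$ on which every GNN with continuous $f$ and $s\le D$ has uniform error at least $1$.

(b) For every continuous contractive transition with $s\le2D$, there is a continuous graph-focused $\tau$ with values in $[-1,1]$ on which every output function has uniform error at least $1$. ■

The table gives the least state dimension that suffices for scalar targets on all compact domains of dimension at most $D$, with $C^1$ transitions.

| Requirement | Least $s$ |
|---|---|
| Approximation in probability [4] | $1$ |
| Exact representation with probability one | $D+1$ |
| Uniform approximation, or exact representation everywhere | $2D+1$ |
| Uniform approximation, graph-focused, transition fixed in advance | $2D+1$ |
| Uniform approximation, graph-focused, transition depending on the target | between $D+1$ and $D+3$ |

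The last line has an intuitive explanation. With $D+1$ generic state components, a given node may be unable to tell two graphs apart. We prove, however, that every graph has *some* node whose view determines the target. This node may change discontinuously with the labels, which is how the topological obstruction is avoided. It computes the answer, and the other $m+1$ components carry the answer to the rest of the graph.

Several ingredients of the proofs are borrowed. The passage from one generic measurement to $2D+1$ of them is the argument of Sontag [17] and of the finite witness theorem [9]. Its almost sure version follows the idea of the probabilistic Takens theorem [18]. To apply these arguments we must show that a single neuron separates inequivalent nodes *at the fixed point*, where induction on layers is unavailable. We derive this from Ax's transcendence theorem [19] and a classical argument with poles [20]. The lower bounds combine standard coincidence theorems [21] with cut-and-paste arguments in the style of communication complexity. Lemma 5 is related to the theorem that robust synchrony patterns of equilibria in coupled cell networks are balanced [22].

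## IV. Examples

The two problems below have scalar node labels and no edge labels. For $\xi\in[-1,1]^k$, let $B(\xi)$ be the path $c,u_1,\dots,u_k$ in which the *hub* $c$ has label $0$ and $u_j$ has label $3j+\xi_j$. The label of $u_j$ reveals both $j$ and $\xi_j$. We also use the fact that, in a connected graph, the unfolding trees of any node determine the set of all node labels.

### A. The lookup problem

Let $G(\xi)$ be obtained from $B(\xi)$ by attaching to the hub $k$ leaves $q_1,\dots,q_k$, where $q_j$ has label $-j$. Positions, if present, are fixed independently of $\xi$. Given a compact set $Y\subseteq[-1,1]^k$ and a continuous function $\kappa$, put
$$\mathcal D=\{(G(\xi),q_j):\xi\in Y,\ 1\le j\le k\},\qquad \tau(G(\xi),q_j)=\kappa(\xi_j).$$
This target is continuous. It preserves the unfolding equivalence, since the unfolding trees of $q_j$ determine $j$ and $\xi$. Each leaf needs only one number, but all the leaves must obtain their numbers from the same hub state.

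### B. The mirror problem

Let $H(\xi,\xi')$ be the path obtained by joining the hubs $c,c'$ of $B(\xi)$ and $B(\xi')$. In the positional case, every node gives position $1$ to its neighbor in the direction of the other half, and position $2$ to its remaining neighbor, if any.

Let $S^D$ be the unit sphere of $\mathbb R^{D+1}$. The domain consists of all nodes of the graphs $H(\xi,\xi)$ and $H(\xi,-\xi)$ with $\xi\in S^D$. The target is
$$\tau(H(\xi,\xi'))=\xi\cdot\xi'\in\{1,-1\}.$$
The set of labels determines each unordered pair $\{\xi_j,\xi'_j\}$, and hence determines $\tau$. Thus $\tau$ is continuous and graph-focused, on a compact domain of dimension at most $D$.

## V. Proofs

We repeatedly use the fact that a locally Lipschitz image of a subset of $\mathbb R^k$ is a null set in $\mathbb R^{k'}$ when $k<k'$. We also need a standard description of the unfolding equivalence, whose second part is Theorem 4 of [4].

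**Lemma 1:**

(i) Color the nodes of some graphs so that nodes of equal color have equal labels and equal multisets $\{\!\{(d_{nu},\text{color of }u):u\in\mathrm{ne}[n]\}\!\}$. Then nodes of equal color are unfolding equivalent.

(ii) In any GNN, equivalent nodes have equal codes.

*Proof:* For (i), induction on $k$ shows that the color of $n$ determines $T_n^k$. For (ii), iterate the transition from the zero state. By induction, the state of $n$ after $k$ steps is a function of $T_n^{k+1}$. Now let $k\to\infty$. ■

### A. Proof of Theorem 1 and Corollary 1: EXACT REPRESENTATION

The components of (3) do not interact, so we first study one of them.

#### A.1 One neuron at its fixed point

Fix a graph, not necessarily connected, and a vector $a$. Let $x_n(b)$ be the solution of
$$x_n=\gamma_n\sum_{u\in\mathrm{ne}[n]}\sigma(y_{nu}),\qquad y_{nu}=x_u+a\cdot d_{nu}+b.\tag{4}$$
Here $\gamma_n=\mu/\Delta$, or $\gamma_n=\mu/(1+|\mathrm{ne}[n]|)$ in the variant of Remark 1. The functions $x_n$ and $y_{nu}$ are real analytic in $b\in\mathbb R$, and $y_{nu}(b)-b$ is bounded.

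We use the following form of **Ax's theorem** [19]. If $z_1,\dots,z_r$, with $r\ge1$, are analytic functions on $\mathbb R$ and no nontrivial rational linear combination of them is constant, then the field $\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**Lemma 2:** Let $y_1,\dots,y_k$ be the distinct functions of $b$ among the $y_{nu}$. Then $\sigma(y_1),\dots,\sigma(y_k)$ are linearly independent over $\mathbb R$.

*Proof:* Assume $k\ge1$. Modulo constant functions, the $y_i$ generate a finitely generated torsion-free abelian group. This group is nonzero because the $y_i$ are unbounded. Choose integer combinations $z_1,\dots,z_r$ of the $y_i$ that represent a basis of it. They satisfy the hypothesis of Ax's theorem, and
$$y_i=m_i\cdot z+c_i,\qquad m_i\in\mathbb Z^r,\quad c_i\in\mathbb R,$$
where the pairs $(m_i,c_i)$ are distinct.

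Let $L=\mathbb C(e^{z_1},\dots,e^{z_r})$. Each $\sigma(y_i)$ lies in $L$. By (4), each $x_n$ lies in $L$, so each $y_i$, and then each $z_j$, lies in $L(b)$. Ax's theorem gives
$$r+1\le\operatorname{trdeg}_{\mathbb C}L(b)\le\operatorname{trdeg}_{\mathbb C}L+1.$$
Hence $e^{z_1},\dots,e^{z_r}$ are algebraically independent over $\mathbb C$.

Suppose that $\sum_i\alpha_i\sigma(y_i)=0$ with coefficients not all zero. By algebraic independence,
$$\sum_i\frac{\alpha_i}{1+e^{-c_i}Z^{-m_i}}=0\tag{5}$$
as a rational function of indeterminates $Z_1,\dots,Z_r$.

Put $\omega^0=\lim_{b\to\infty}z(b)/b$. Then $m_i\cdot\omega^0=1$ for all $i$. We can therefore choose $\omega$ near $\omega^0$ so that the numbers $\rho_i=m_i\cdot\omega$ are positive, and are different for different vectors $m_i$. The pairs $(\rho_i,c_i)$ are then distinct. Substituting $Z_j=e^{\omega_j\zeta}$ in (5) gives
$$\sum_i\alpha_i\,\sigma(\rho_i\zeta+c_i)=0$$
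as a meromorphic function of $\zeta\in\mathbb C$.

Among the indices with $\alpha_i\neq0$, take one with $\rho_i$ maximal. Its term has a pole at $\zeta_0=(\pi\sqrt{-1}-c_i)/\rho_i$. The poles of $\sigma$ are the odd multiples of $\pi\sqrt{-1}$. For any other index $j$ with $\alpha_j\ne0$, the number $\rho_j\zeta_0+c_j$ has imaginary part $\pi\rho_j/\rho_i\in(0,\pi]$. It is a pole of $\sigma$ only if $\rho_j=\rho_i$ and $c_j=c_i$, which is excluded. So the pole at $\zeta_0$ does not cancel, a contradiction. ■

**Lemma 3:** Let $(G,n)$ and $(G',n')$ be patterns with $l_n=l_{n'}$. If the solutions of (4) satisfy $x_n=x_{n'}$ for all $(a,b)$, then $n\sim n'$.

*Proof:* Work in the disjoint union of $G$ and $G'$. Choose $a$ so that $d\mapsto a\cdot d$ is injective on the finitely many vectors $d_{pu}$ that occur. Color each node $p$ by the pair consisting of $l_p$ and the function $b\mapsto x_p(b)$.

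As $b\to-\infty$, all states tend to $0$, so $y_{pu}(b)-b\to a\cdot d_{pu}$. The function $y_{pu}$ therefore determines $d_{pu}$, and then the function $x_u$. Thus it determines the pair $(d_{pu},\text{color of }u)$.

Let $k_{p,i}$ be the number of neighbors $u$ of $p$ with $y_{pu}=y_i$. If $p$ and $p'$ have the same color, (4) and Lemma 2 give
$$\gamma_pk_{p,i}=\gamma_{p'}k_{p',i}\qquad\text{for all }i.$$
For the transition (3), $\gamma_p=\gamma_{p'}$ by definition. In the variant of Remark 1, summing over $i$ shows that $p$ and $p'$ have equally many neighbors, because $t\mapsto t/(1+t)$ is injective. So $\gamma_p=\gamma_{p'}$ in that case too. Hence $k_{p,i}=k_{p',i}$ for all $i$, and Lemma 1(i) applies. ■

#### A.2 Generic weights

The next lemma is a version of the results of [9], [17] for Lipschitz families.

**Lemma 4:** Let $\Phi(l,w)$ be real analytic on $\mathbb R^k\times\mathbb R^p$, let $l:[0,1]^r\to\mathbb R^k$ be Lipschitz, and let $s>r$. For almost every $(w_1,\dots,w_s)$, the following holds for all $t\in[0,1]^r$: if $\Phi(l(t),w_i)=0$ for every $i$, then $\Phi(l(t),\cdot)$ vanishes identically.

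*Proof:* Suppose that $\Phi(l,w)=0$ but $\Phi(l,\cdot)\not\equiv0$. Consider a $w$-derivative of least order that is nonzero at $(l,w)$. It gives a $w$-derivative $\Psi$ of $\Phi$, possibly $\Phi$ itself, and a coordinate $j$ of $w$, such that $\Psi(l,w)=0$ and $\partial_j\Psi(l,w)\ne0$.

There are countably many pairs $(\Psi,j)$. By the implicit function theorem, all such points $(l,w)$ lie on countably many hypersurfaces, on each of which one coordinate of $w$ is a smooth function of $l$ and the other $p-1$ coordinates.

If $(w_1,\dots,w_s)$ violates the conclusion at $t$, then every $(l(t),w_i)$ lies on one of these hypersurfaces. For each of the countably many choices of $s$ hypersurfaces, the tuple is a locally Lipschitz function of $t$ and of $s(p-1)$ further coordinates. Since $r+s(p-1)<sp$, the violating tuples form a null set. ■

Let $\tilde{\mathcal D}\supseteq\mathcal D$ be a countable union of $D$-patches whose structures occur in $\mathcal D$. For two structures, let $\Phi$ be the difference $x_n-x_{n'}$ of the solutions of (4). It is analytic in the two label vectors and in $w=(a,b)$.

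For part (a), apply Lemma 4 with $r=2D$ to every pair of patches. Outside a null set of weights $W$, equality of two codes implies that $l_n=l_{n'}$ and that $\Phi$ vanishes for all $w$. Lemma 3 then gives $n\sim n'$. The converse is Lemma 1(ii).

For part (b), let $\mathcal B$ be the set of pairs $(p,W)$ such that $p\in\tilde{\mathcal D}$ has the same code as some inequivalent $p'\in\tilde{\mathcal D}$. By Lemmas 1(ii) and 3, the unfolding equivalence is the common zero set of a family of continuous functions, so it is closed. The set of the triples $(p,p',W)$ in question is thus the intersection of an open set and a closed set in a $\sigma$-compact metrizable space. It is therefore $\sigma$-compact, and so is its projection $\mathcal B$. In particular, $\mathcal B$ is Borel.

For fixed $p$, Lemma 4 with $r=D$ and Lemma 3 show that $\{W:(p,W)\in\mathcal B\}$ is null. By Fubini's theorem, for almost every $W$ the Borel set $\{p\in\mathcal D:(p,W)\notin\mathcal B\}$ has probability one. On this set, equal codes imply equivalence.

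#### A.3 The output function

Let $\mathcal D_0$ be $\mathcal D$ in part (a), and the set just found in part (b). Let $E$ be the continuous map that sends a pattern of $\mathcal D_0$ to its code. Any $\tau\in\mathcal F(\mathcal D_0)$ is constant on the fibers of $E$. Hence $\tau=g\circ E$ for a function $g$ on $E(\mathcal D_0)$.

Suppose $\tau$ is Borel. For a Borel set $A\subseteq\mathbb R^m$, the images under $E$ of $\tau^{-1}(A)$ and of its complement are disjoint analytic sets. Lusin's theorem separates them by a Borel set [23, Thm. 14.7]. So $g$ is measurable for the relative Borel structure of $E(\mathcal D_0)$. Such a function extends to a Borel function on the whole space [23, Thm. 12.2].

Suppose instead that $\mathcal D_0$ is compact and $\tau$ is continuous. For closed $A$, the set $g^{-1}(A)=E(\tau^{-1}(A))$ is compact. So $g$ is continuous, and it extends continuously by Tietze's theorem. This proves Theorem 1.

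Networks with one hidden logistic layer approximate continuous functions uniformly on compact sets [24]. Applying this to $g$ on $E(\mathcal D)$ proves Corollary 1. ■

### B. Proof of Theorem 2: OPTIMALITY OF THE STATE DIMENSION

We use the lookup problem. Let $X(\xi)$ be the stable state of the hub of $G(\xi)$. The view of $q_j$ depends on $\xi$ only through $X(\xi)$. Therefore
$$X(\xi)=X(\xi')\ \Longrightarrow\ \varphi(G(\xi),q_j)=\varphi(G(\xi'),q_j)\quad\text{for all }j.\tag{6}$$

**(a)** Let $k=2D+3$, and let $Y$ be the set of probability vectors in $\mathbb R^k$ with at most $D+1$ nonzero entries. This is the $D$-skeleton of the $(2D+2)$-simplex, so the domain has dimension at most $D$. Put
$$\kappa(t)=\min\{1,\ 2(D+1)t-1\}.$$

The van Kampen–Flores theorem [21, Thm. 5.1.1] states that every continuous map $Y\to\mathbb R^{2D}$ identifies two points with disjoint supports. If $s\le2D$, we obtain such points with $X(\xi)=X(\xi')$. Some index $j$ has $\xi_j\ge1/(D+1)$ and $\xi'_j=0$. The two targets at $q_j$ are $1$ and $-1$, while the two outputs agree by (6). One of the errors is at least $1$.

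**(b)** Let $k=D+1$, $Y=S^D$ and $\kappa(t)=t$. Under $P$, let $\xi$ and $j$ be independent and uniform. Suppose that $s\le D$ and $\varphi=\tau$ almost surely. By (6), $X$ is injective on a set $A\subseteq S^D$ of full measure. Padding with zeros, regard $X$ as a $C^1$ map $S^D\to\mathbb R^D$. Let $r$ be the maximal rank of its differential.

If $r<D$, the rank is constant near a point where it equals $r$. There, in suitable $C^1$ coordinates, $X$ is a projection onto $r$ coordinates. By Fubini's theorem, some fiber contains infinitely many points of $A$, a contradiction.

If $r=D$, the image of $X$ has nonempty interior. The critical values form a null set by Sard's theorem, and $X(S^D\setminus A)$ is null because $X$ is Lipschitz. So some regular value is attained and has all its preimages in $A$. A map $S^D\to\mathbb R^D$ has degree zero modulo $2$, so the number of these preimages is even. There are thus at least two, again a contradiction. ■

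### C. Proof of Theorem 3: UNIFORM APPROXIMATION OF GRAPH-FOCUSED FUNCTIONS

The state will be $x_n=(y_n,z_n)\in\mathbb R^{D+1}\times\mathbb R^{m+1}$. We first construct a generic transition for $y$, independent of $z$ and of $\tau$. Next we show that every graph has a view that determines the target. Finally we use $z$ to distribute the answer. Throughout this proof, views are formed from the states $y$ alone, and $M$ bounds the number of nodes of a graph of $\mathcal D$.

#### C.1 A generic transition

Let $\sigma$ act on vectors componentwise. Define the feature vector of a view by
$$\chi(v_n)=\Big(\sigma(l_n),\ \Big(\sum_{u\in\mathrm{ne}[n]}\sigma(d_{nu},y_u)^\alpha\Big)_{|\alpha|\le2M}\Big),$$
where $\alpha$ ranges over multi-indices, including $0$. Polynomials of degree at most $2M$ can take arbitrary values on any set of at most $2M$ points. Hence these moments distinguish any two multisets of at most $M$ points each, and $\chi$ is injective on views with at most $M$ neighbors. On those views, $\chi$ is smooth and bounded, with bounded first derivatives.

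Let $f_\theta(v)\in\mathbb R^{D+1}$ be the general vector of polynomials of degree at most $2M$ in $\chi(v)$, with coefficient vector $\theta\in\mathbb R^p$. By the same interpolation property, the linear map
$$\theta\mapsto\big(f_\theta(v_1),\dots,f_\theta(v_V)\big)\tag{7}$$
is surjective whenever $v_1,\dots,v_V$ are distinct views with at most $M$ neighbors and $V\le2M$. For $\theta$ in a small ball $\Theta$ about $0$, the transition $y_n=f_\theta(v_n)$ is a contraction with constant $\mu$.

At its stable state, call $(l_n,y_n)$ the *color* of $n$. The view of a node determines its own color and the colors of its neighbors.

**Lemma 5:** For almost every $\theta\in\Theta$, the following hold.

(i) Within any one graph of $\mathcal D$, nodes of equal color have equal views.

(ii) For any two graphs of $\mathcal D$, there is at most one common color at which their views differ.

*Proof:* Consider $j\in\{1,2\}$ graphs that together have $V$ distinct views and $C$ distinct colors. We claim that, for almost every $\theta$, every such family satisfies
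$$(D+1)(V-C)\le jD.\tag{8}$$

Fix patches containing the graphs, a partition of their nodes into $V$ view classes, and a partition into $C$ color classes, with (8) violated. There are countably many such choices. The labels are Lipschitz functions of a parameter $t\in[0,1]^{jD}$. The states are described by a vector $\eta\in\mathbb R^{(D+1)C}$, which lists one state for each color class. Pick a node $n_i$ in each view class. If $\theta$ realizes this configuration, then for some $(t,\eta)$,
$$f_\theta\big(v_{n_i}(t,\eta)\big)=y_{n_i}(\eta),\qquad 1\le i\le V,$$
and the $V$ views on the left are distinct.

This is a linear system in $\theta$ whose coefficients are locally Lipschitz in $(t,\eta)$. By (7), it has rank $(D+1)V$. Where a given maximal minor is nonzero, Cramer's rule expresses $(D+1)V$ coordinates of $\theta$ as locally Lipschitz functions of $t$, $\eta$ and the remaining coordinates. So these $\theta$ lie in finitely many locally Lipschitz images of subsets of a space of dimension
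$$jD+(D+1)C+p-(D+1)V<p.$$
They form a null set, which proves the claim.

For $j=1$, (8) gives $V=C$, which is (i). For $j=2$, it gives $V-C\le1$. By (i), $V-C$ is then the number of common colors at which the views differ, which proves (ii). ■

#### C.2 A view that determines the target

Fix $\theta$ as in Lemma 5. Two graphs *agree* or *disagree* at a common color according to whether their views at that color are equal.

**Lemma 6:** Every graph $G$ of $\mathcal D$ has a view $v_G$ such that every graph $G'$ of $\mathcal D$ in which $v_G$ occurs satisfies $\tau(G')=\tau(G)$.

*Proof:* Suppose that $G'$ shares a color with $G$ and agrees with $G$ at all common colors. Then Lemma 1(i) applies to their disjoint union. Some node of $G'$ is thus equivalent to a node of $G$, and $\tau(G')=\tau(G)$.

Call $G'$ a *rival* if it disagrees with $G$ at some common color. It suffices to find a view of $G$ that occurs in no rival.

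Call two colors of $G$ adjacent if some edge of $G$ joins nodes of those colors. This defines a finite, connected, undirected graph on the colors of $G$. For a rival $G'$, let $w(G')$ be the color of disagreement, which is unique by Lemma 5(ii). Let $U(G')$ be the set of common colors at which $G'$ agrees with $G$. By Lemma 5(i), the view of $G$ at a color lists all the colors adjacent to it. If that view also occurs in $G'$, those colors occur in $G'$ as well. Hence
$$\text{every color adjacent to a color of }U(G')\text{ lies in }U(G')\cup\{w(G')\}.\tag{9}$$

Assume that every view of $G$ occurs in a rival. Then the sets $U(G')$ cover the colors of $G$. Choose a rival $G'$ for which $U'=U(G')$ has maximal cardinality, and put $w'=w(G')$. Choose a rival $G''$ with $w'\in U''=U(G'')$, and put $w''=w(G'')$. Since $w''\notin U''$, we have $w''\ne w'$.

The graphs $G'$ and $G''$ disagree at $w'$, because exactly one of them agrees with $G$ there. If $w''\in U'$, they would also disagree at $w''$, contrary to Lemma 5(ii). So $w''\notin U'\cup\{w'\}$.

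Take any color in $U'$ and a shortest path from it to $w'$. By (9) for $G'$, the path stays in $U'\cup\{w'\}$, and therefore avoids $w''$. Traverse it backwards, starting from $w'\in U''$. By (9) for $G''$, it stays in $U''$. Thus $U''\supseteq U'\cup\{w'\}$, which contradicts the maximality of $U'$. ■

#### C.3 Distributing the answer

For a graph $G$ of $\mathcal D$, consider the set
$$\{\chi(v_n):(G',n)\in\mathcal D,\ \|\tau(G')-\tau(G)\|\ge\varepsilon\}.$$
It is compact. By Lemma 6 and the injectivity of $\chi$, it does not contain $\chi(v_G)$. Choose an open ball $O_G$ about $\chi(v_G)$ that misses it.

The graphs having a node $n$ with $\chi(v_n)\in O_G$ form an open neighborhood of $G$. By compactness, there are $G_1,\dots,G_k$ such that every graph of $\mathcal D$ has a node with $\chi(v_n)$ in some $O_{G_i}$. Let $\beta_i$ be a smooth function that is positive on $O_{G_i}$ and zero elsewhere. Define the rest of the transition by
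$$z_n=\delta\sum_{i=1}^k\beta_i(\chi(v_n))\,\big(1,\tau(G_i)\big)+\frac{\mu}{2M}\sum_{u\in\mathrm{ne}[n]}z_u.\tag{10}$$
For small $\delta>0$, the first term is $\mu/2$-Lipschitz in $y$ in the maximum norm. The second term is $\mu/2$-Lipschitz in $z$. The joint transition for $(y,z)$ is therefore smooth and is a contraction with constant $\mu$.

Let $A$ be the adjacency matrix of a graph $G$ of $\mathcal D$. Since $G$ is connected, all entries of
$$R=\sum_{r\ge0}\Big(\frac{\mu}{2M}A\Big)^r$$
are positive. Solving (10) gives
$$z_n=\sum_{i=1}^kc_{n,i}\,\big(1,\tau(G_i)\big),\qquad c_{n,i}=\delta\sum_uR_{nu}\,\beta_i(\chi(v_u))\ge0.$$
At least one $c_{n,i}$ is positive. Whenever $c_{n,i}>0$, the choice of $O_{G_i}$ gives $\|\tau(G_i)-\tau(G)\|<\varepsilon$.

Write $z_n=(z_n^0,z_n^1)\in\mathbb R\times\mathbb R^m$. Then $z_n^1/z_n^0$ is a convex combination of vectors at distance less than $\varepsilon$ from $\tau(G)$. The function $z_n^0$ is positive and continuous on the compact domain, so it is bounded away from $0$. Hence there is a smooth $g$ that equals $z_n^1/z_n^0$ on all stable states. This $g$ has the required accuracy, and the state dimension is $(D+1)+(m+1)$. ■

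### D. Proof of Theorem 4: LOWER BOUNDS FOR GRAPH-FOCUSED FUNCTIONS

**(a)** We use the mirror problem. For $\xi\in S^D$, let $\Psi(\xi)=x_c-x_{c'}$ be the difference of the stable hub states in $H(\xi,-\xi)$. Exchanging the two halves is an isomorphism from this graph to $H(-\xi,\xi)$. Since stable states are unique, $\Psi(-\xi)=-\Psi(\xi)$. By the Borsuk–Ulam theorem [21], a continuous odd map $S^D\to\mathbb R^s$ with $s\le D$ has a zero. Fix $\xi$ with $x_c=x_{c'}$.

Give both halves of $H(\xi,\xi)$ the states of the first half of $H(\xi,-\xi)$. Every node then has the same view as the corresponding node of that first half. For the hubs, this holds because $x_c=x_{c'}$ and both hubs have label $0$. The assignment is therefore the stable state of $H(\xi,\xi)$. The outputs at $c$ coincide on the two graphs, while the targets are $1$ and $-1$.

**(b)** Take all nodes of the graphs $G(\xi)$ used in the proof of Theorem 2(a). Each function $\tau_j(G(\xi))=\kappa(\xi_j)$ is continuous and graph-focused. Given a transition with $s\le2D$, that proof supplies $\xi$, $\xi'$ and $j$ such that the two hubs have the same code, while $\tau_j(G(\xi))=1$ and $\tau_j(G(\xi'))=-1$. Every output function has error at least $1$ at one of these hubs. ■

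## VI. Conclusions

Contractive GNNs can represent every function that preserves the unfolding equivalence, with no error and no exceptional inputs. On domains of dimension $D$, the optimal state dimension is $2D+1$, and it is $D+1$ if a null set may be ignored. Both values are attained by generic logistic transitions that do not depend on the target. For graph-focused targets, adapting the transition to the target lowers the cost of uniform approximation to $D+m+2$.

These results concern exact real arithmetic, and they bound neither the precision of the states nor the size of the output network. The lower bounds are worst-case over domains of a given dimension, so a particular domain may need less. Two questions remain open for scalar graph-focused targets: which of $D+1$, $D+2$ and $D+3$ is the true threshold, and whether the additive form (2) can attain it.
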